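\documentclass[aps,onecolumn]{revtex4-1}

\usepackage{amsmath,amssymb}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\id}{\mathbb{I}}

\begin{document}

\title{Sharp bounds on lexicon learning in an arbitrarily correlated world}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a cross-situational learner who assumes that no two words share a meaning. Such a learner is held back by loops, of any length, in which each word retains the meaning of the next as a candidate. We ask how far loops of just two words determine the outcome. We show that if speakers name the meanings present in a scene without bias, the probability that no loop survives lies between $(1-c)\e^{c}$ and $(1+c)\e^{-c}$, where $c^2/2$ is the mean number of surviving two-word loops. This holds at every time, for every lexicon size, and under arbitrary correlations within and between scenes. The probability that the best possible learner guesses the whole lexicon is at most $\e^{-c}I_0(2\sqrt{c})$ and, for $c<1$, at least $\sqrt{(1-c)\e^{c}}$. All four bounds are optimal, being approached in two worlds that have identical pair statistics. We obtain the upper bounds by comparing mutual exclusivity with the exclusion principle for fermions.
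\end{abstract}

\maketitle

Children acquire tens of thousands of words from scenes in which many things could be the topic of conversation \cite{Bloom00}. These scenes are highly structured: cups appear with saucers, some objects are far more common than others, and the same ones stay in view for hours. Nobody can measure the joint distribution of thousands of meanings, but one might hope to measure how often each \emph{pair} appears together. Our aim is to find out exactly how much such pair statistics say about the probability that a whole lexicon has been learned.

Two mechanisms are involved. In \emph{cross-situational learning}, a meaning is discarded as a candidate for a word as soon as the word is heard in its absence \cite{Siskind96}. When words are learned independently, this process has been studied for uniform and nonuniform distributions of meanings \cite{BSS10,Tilles12,Vogt12}, for correlated meanings \cite{BSS16} and for finite memory \cite{Holehouse18}. Under \emph{mutual exclusivity} \cite{Markman88}, the meaning of a learned word is also discarded as a candidate for every other word. Reisenauer, Smith and Blythe \cite{RSB13} showed that the resulting interactions are captured exactly by the survival of \emph{candidate loops}. They also reported, in an appendix, that retaining only the loops of length two reproduces their simulations. It is not obvious why this should work, since long loops vastly outnumber short ones and loops that share a word can be strongly correlated.

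Exchanges of two items are prominent in other matching problems. They fix the asymptotic threshold for aligning two databases \cite{Cullina18}, although not always for three \cite{Wang26}. The closest result we know is due to Shahi, Tuninetti and Devroye \cite{Shahi18}, who match shuffled sequences to the distributions that produced them. They bound the error probability by $16\mu/(1-4\sqrt{\mu})$, where $\mu<1/16$ is the sum over pairs of squared Bhattacharyya coefficients, and give a converse based on exponential rates. Word learning has additional structure, because its evidence takes the form of hard constraints. Here we use this to go beyond thresholds. Our main result is the optimal pair of bounds on the learning probability, at every value of the pair statistic and with no asymptotic assumption, both for the learner of \cite{RSB13} and for the best learner of any kind.

We first define the learner. There are $W\ge2$ words, and word $i$ has meaning $i$. Any further meanings $j>W$ are \emph{unlabeled}. For $j\ne i$, let $A_{ij}=1$ if meaning $j$ has been present at every utterance of word $i$ up to time $t$, which includes the case of no utterances. Otherwise $A_{ij}=0$, and we put $A_{ii}=0$. A word is learned once it has been heard and all of its incorrect candidates are meanings of learned words. A \emph{loop} is a cyclic sequence of at least two distinct words, and it \emph{survives} if $A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ki_1}=1$. It is shown in \cite{RSB13} that, for any sequence of episodes, the lexicon has been learned if and only if (C1) every word has been heard, (C2) no unlabeled meaning is still a candidate for any word, and (C3) no loop survives. We write $L$ for the probability of this event, suppressing the dependence on $t$ throughout.

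We next define the world. The occasions on which something could be said before time $t$ form a space with a finite measure $m$, and meaning $j$ is present on an arbitrary measurable set of occasions $O_j$. We call the speaker \emph{unbiased} if word $i$ is uttered at the points of a Poisson process of intensity $m$ on $O_i$, independently for different words. Then word $i$ is heard on average $n_i=m(O_i)>0$ times, of which $n_{ij}=m(O_i\cap O_j)$ are in the presence of meaning $j$. For example, scenes may arrive as a Poisson stream with any distribution, and the speaker may name one of the labeled meanings in each, chosen uniformly. Alternatively, the world may follow any fixed history, however bursty, with all labeled meanings in view being named at a common rate. Any word frequencies, including Zipfian ones, can arise in these ways.

Conditions (C1) and (C2) concern one word at a time. Let $H>0$ be the probability that both hold, and let $\Lambda_{ij}$ be the probability that $A_{ij}=1$ given that they do, for $i,j\le W$. When all meanings are labeled,
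\begin{equation}
H=\prod_i\big(1-\e^{-n_i}\big)\;,\qquad \Lambda_{ij}=\frac{\e^{n_{ij}}-1}{\e^{n_i}-1}\quad(i\ne j)\;.
\end{equation}
The approximation proposed in \cite{RSB13} reads
\begin{equation}
\label{pair}
L\approx H\prod_{i<j}\big(1-\Lambda_{ij}\Lambda_{ji}\big)\;.
\end{equation}
We define $c\ge0$ by $c^2=\sum_{i\ne j}\Lambda_{ij}\Lambda_{ji}$, so that $c^2/2$ is the conditional mean number of surviving two-word loops.

Our first result is that \emph{for an unbiased speaker in any world,}
\begin{equation}
\label{main}
(1-c)\,\e^{c}\;\le\;\det(\id-\Lambda)\;\le\;\frac{L}{H}\;\le\;\det(\id+\Lambda)\;\le\;(1+c)\,\e^{-c}\;,
\end{equation}
\emph{where the first two inequalities are asserted for $c<1$ and the last two for all $c$.} The proof is given in Appendices~\ref{app:upper} and~\ref{app:lower}.

It follows that, along any sequence of worlds, $L\to1$ if and only if $H\to1$ and $c\to0$. It also follows that (\ref{pair}) has a uniformly small error. For $c<1$, the product in (\ref{pair}) lies between $1-c^2/2$ and $\e^{-c^2/2}$, and hence between the outer bounds in (\ref{main}). These differ by $2(c\cosh c-\sinh c)=\frac23c^3+O(c^5)$. If $L\ge1-\epsilon$, the upper bound forces $c=O(\sqrt\epsilon)$ as $\epsilon\to0$, so the error in (\ref{pair}) is $O(\epsilon^{3/2})$ with an absolute constant. At the value $\epsilon=0.01$ used in \cite{RSB13}, we have $c<0.15$ and an error below $0.0023$, whatever the size of the lexicon.

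The reason for the upper bound is as follows. Call the collection of occasions on which a word was heard its \emph{record}. Assign to each meaning a one-particle state that is constant on the records compatible with that meaning and zero elsewhere. The Slater determinant of these $W$ states, evaluated at the $W$ records, is a signed count of the lexicons that fit the data. When no loop survives, exactly one lexicon fits and nothing can cancel. These configurations contribute exactly $L/H$ to the squared norm of the determinant, whose full value is $\det(\id+\Lambda)$. Meanings are therefore hard to learn together whenever it is hard to place fermions in all of their states at once.

The same idea applies to individual words, whose learning times were raised as a problem in \cite{RSB13}. Let
\begin{equation}
\label{G}
d_{ij}=n_i+n_j-2n_{ij}\;,\qquad G_{ij}=\e^{-d_{ij}/2}\;,\qquad c_0^2=\sum_{i\ne j}\e^{-d_{ij}}\;,
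\end{equation}
where $i,j\le W$. Thus $d_{ij}$ is the mean number of times that either word is heard without the other's meaning, and $c_0$ is the analog of $c$ without conditioning on (C1) and (C2). We show in Appendix~\ref{app:upper} that \emph{the probability $L_U$ that all words in a set $U$ have been learned satisfies}
\begin{equation}
\label{subset}
L_U\,\det G_{U^{\rm c}}\le\det G\;,
\end{equation}
where $G_{U^{\rm c}}$ is the submatrix indexed by the remaining words. In particular, if $G$ is invertible, word $i$ has been learned with probability at most $1/(G^{-1})_{ii}$. This accounts for every avalanche of learning events that might reach it.

So far the learner has waited for certainty, and one might suspect that guessing would do much better. Suppose then that word forms are assigned to the $W$ labeled meanings uniformly at random. Consider a learner who knows the world, knows which meanings are labeled, and remembers every record. Let $S$ be the highest probability, over all strategies, of guessing the entire lexicon correctly. Our second result is that \emph{for an unbiased speaker in any world,}
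\begin{equation}
\label{guess}
\sqrt{(1-c_0)\,\e^{c_0}}\;\le\;S\;\le\;\e^{-c_0}\sum_{k=0}^{\infty}\frac{c_0^k}{(k!)^2}\;=\;\e^{-c_0}I_0\big(2\sqrt{c_0}\big)\;,
\end{equation}
\emph{where the lower bound is asserted for $c_0<1$ and the upper bound for all $c_0$.} Here $I_0$ is a modified Bessel function. The quantity $G_{ij}$ is the Bhattacharyya coefficient between the distributions of two records, so $c_0^2/2$ plays the role of $\mu$ in \cite{Shahi18}. For the present class of problems, (\ref{guess}) identifies the optimal error probability as $\mu/2+O(\mu^{3/2})$ when $\mu$ is small. When $\mu$ is large, it shows that no algorithm succeeds with probability above $\exp[-(1-o(1))\sqrt{2\mu}]$.

The upper bound in (\ref{guess}) is the hardest step. A guess can succeed when several lexicons fit the data, and then the Slater determinant may vanish. In Appendix~\ref{app:guess} we remove enough of these cancellations by giving each fermion an auxiliary coordinate, confined to an interval of exponentially distributed length.

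None of the four outer bounds in (\ref{main}) and (\ref{guess}) can be improved. To see this, compare two worlds in which all words are equally frequent and each meaning accompanies each other word half of the time. In the \emph{independent} world, all subsets of the meanings are equally likely scenes. In the \emph{clustered} world, a scene contains either one meaning or all of them. We show in Appendix~\ref{app:sharp} that, as $W\to\infty$ with $c$ and $c_0$ tending to any given positive value, the independent world attains both lower bounds and the clustered world attains both upper bounds. If that value is $1$ or more, $L$ and $S$ tend to zero in the independent world. Since the two worlds have the same $n_i$ and $n_{ij}$, no other use of their pair statistics could narrow the gap.

Finally, we consider speakers who prefer to name some meanings over others. If each word's intensity lies between $m$ and a multiple of $m$, then $L$ lies between its values for the two corresponding unbiased speakers, because extra utterances cannot violate (C1)--(C3). In Appendix~\ref{app:bias} we show that (\ref{main}) itself remains true for \emph{arbitrary} word frequencies if confounding meanings are drawn uniformly from the whole lexicon. We also show that it can fail completely when the speaker and the world are both nonuniform. There are worlds, with naming rates differing by an arbitrarily small fixed percentage, in which (\ref{pair}) tends to one while $L$ tends to zero. In particular, our results do not establish (\ref{pair}) for the resampled Zipf model of \cite{RSB13}, where each word has its own separately sampled set of confounders.

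In summary, pairs of words control lexicon learning whenever the words are unbiased descriptions of one shared world. One number, built from co-occurrence counts, then confines the learning probability to an optimal window, and a similar number limits every other learning algorithm. Higher-order structure in the world decides only where in the window the learner falls. The proofs use nothing beyond the fact that the records are independent samples from a single measure conditioned on different sets, so they apply to any matching problem of this form. For word learning, they suggest that it is more informative to measure how evenly caregivers name the things in view than to measure high-order correlations among those things.

\appendix

\section{Upper bounds on the learning probability}
\label{app:upper}

We first put the model in a simpler form. Let $\lambda$ be the law of a Poisson process of intensity $m$ on all occasions, and let $B_j^0$ be the set of configurations contained in $O_j$. A Poisson process conditioned to have no points outside $O_i$ is a Poisson process on $O_i$. Hence the records $x_1,\ldots,x_W$ satisfy
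\begin{equation}
\label{setting}
x_i\sim\lambda(\,\cdot\mid B_i)\ \text{independently}\;,\qquad A_{ij}=\mathbf{1}\{x_i\in B_j\}\quad(i\ne j)\;,
\end{equation}
with $B_i=B_i^0$. Conditions (C1) and (C2) say that every record lies in the set $Y$ of nonempty configurations that are contained in no $O_j$ with $j>W$. This set is the same for all words, so after conditioning (\ref{setting}) still holds, now with $B_i=B_i^0\cap Y$.

We treat both cases together. Put $b_i=\lambda(B_i)$, $\Lambda_{ij}=\langle A_{ij}\rangle$, $c^2={\rm tr}\,\Lambda^2$ and
\begin{equation}
\Gamma_{ij}=\frac{\lambda(B_i\cap B_j)}{\sqrt{b_ib_j}}\;,
\end{equation}
where angle brackets denote an average. In the conditioned case, $\Lambda$ and $c$ are as in the main text, and the probability that no loop survives is $L/H$. In the unconditioned case, $\lambda(B_i\cap B_j)$ is proportional to $\e^{n_{ij}}$, so that $\Gamma=G$ and $c=c_0$.

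The matrix $\Gamma$ is the Gram matrix of the unit vectors $\mathbf{1}_{B_i}/\sqrt{b_i}$. Its principal minors therefore lie in $[0,1]$ and do not increase when an index is added. It is also conjugate to $\id+\Lambda$ by a diagonal matrix. Thus the eigenvalues $q_r$ of $\Lambda$ are real and satisfy $q_r\ge-1$, $\sum_rq_r=0$ and $\sum_rq_r^2=c^2$. Now let
\begin{equation}
g(q)=q-\ln(1+q)=q^2\int_0^1\frac{u\,\dd u}{1+qu}\;.
\end{equation}
The ratio $g(q)/q^2$ decreases on $(-1,\infty)$, and $|q_r|\le c$. Consequently $\sum_rg(\beta q_r)\ge g(\beta c)$ for $0\le\beta\le1$, where we take $g(-1)=\infty$. Likewise $\sum_rg(-q_r)\le g(-c)$ if $c<1$. Exponentiating, we have
\begin{equation}
\label{spectral}
\det(\id+\beta\Lambda)\le(1+\beta c)\,\e^{-\beta c}\;,\qquad
\det(\id-\Lambda)\ge(1-c)\,\e^{c}\quad(c<1)\;.
\end{equation}
These give the two outer inequalities in (\ref{main}).

For any $W$ configurations $x=(x_1,\ldots,x_W)$, let $X$ be the matrix $X_{ki}=\mathbf{1}\{x_k\in B_i\}$, let $N$ be its permanent and let $D$ be its determinant. For the actual records $X=\id+A$. Decomposing permutations into cycles, we see that $N$ is then the number of collections of disjoint surviving loops, including the empty collection. Hence no loop survives exactly when $N=1$, in which case $D=1$. That a unique matching forces a nonzero determinant is a standard observation \cite{Golumbic01}.

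The records have density $\prod_iX_{ii}/\prod_ib_i$ with respect to $\lambda^W$. Averaging this density over permutations of the integration variables gives, for any symmetric function $F\ge0$,
\begin{equation}
\label{symm}
\langle F\rangle=\frac{1}{W!\prod_ib_i}\int_{N>0}NF\,\dd\lambda^W\;.
\end{equation}
We combine this with Andr\'eief's identity \cite{Forrester19}, which states that for real square-integrable functions $f_i$,
\begin{equation}
\label{andreief}
\frac{1}{W!}\int\big(\det[f_i(x_k)]\big)^2\,\dd\lambda^W=\det\Big[\int f_if_j\,\dd\lambda\Big]\;.
\end{equation}
(The counterpart of this identity for permanents is applied to shuffled samples in \cite{Han24}.) Take $f_i=\mathbf{1}_{B_i}$ and note that $D=0$ wherever $N=0$. Then
\begin{equation}
\label{slater}
\det(\id+\Lambda)=\det\Gamma=\Big\langle\frac{D^2}{N}\Big\rangle\ge\Pr(N=1)\;,
\end{equation}
which is the third inequality in (\ref{main}).

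To prove (\ref{subset}), we use the unconditioned case and draw an arc from word $i$ to word $j$ when $A_{ij}=1$. If $i$ has been learned, the word at the end of each of its arcs was learned before it. Hence no loop can be reached from a learned word. For $V\supseteq U$, let ${\cal E}_V$ be the event that $V$ is the set of words reachable from $U$ and that no loop survives within $V$. These events are disjoint and $L_U\le\sum_V\Pr({\cal E}_V)$.

The event ${\cal E}_V$ depends only on the records of words in $V$. When it occurs, $\id+A$ is block triangular and its block on $V$ has permanent and determinant equal to one. Thus $D^2/N$ takes the same value as for the words outside $V$ alone. Applying (\ref{slater}) to those words, we find
\begin{equation}
\det G\ge\sum_V\Pr({\cal E}_V)\det G_{V^{\rm c}}\ge L_U\det G_{U^{\rm c}}\;,
\end{equation}
where the last step uses $V^{\rm c}\subseteq U^{\rm c}$. An empty determinant equals one.

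\section{Lower bounds on the learning probability}
\label{app:lower}

Let $K$ be the number of surviving loops, and suppose that $c<1$. We show that
\begin{equation}
\label{theta}
\big\langle(1-\theta)^K\big\rangle\ge\det(\id-\Lambda)^\theta\qquad(0<\theta\le1)\;,
\end{equation}
with $0^0=1$. The case $\theta=1$ is the second inequality in (\ref{main}). It is an instance of Shearer's bound \cite{Shearer85,Scott05}, whose inductive proof we adapt.

Mark each possible loop independently with probability $\theta$. For a set of words $U$, let $p(U)$ be the probability that no marked loop survives within $U$, and let $z(U)=\det(\id-\Lambda_U)$. The eigenvalues of $\Lambda_U$ are real and their squares sum to at most $c^2$, so $z(U)>0$. A loop $\ell$ uses one entry from each of several independent rows of $A$. It therefore survives with probability $w(\ell)$ equal to the product of the corresponding entries of $\Lambda$.

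Fix $v\in U$ and write $U'=U\setminus\{v\}$. With sums running over the loops in $U$ that pass through $v$, we have
\begin{equation}
\label{rec}
z(U)=z(U')-\sum_\ell w(\ell)\,z(U\setminus\ell)\;,\qquad
p(U)\ge p(U')-\theta\sum_\ell w(\ell)\,p(U\setminus\ell)\;.
\end{equation}
The first relation expands the determinant according to the cycle containing $v$, and shows that $z$ does not increase when a word is added. For the second, suppose that a marked loop survives in $U$ but none does in $U'$. Then some loop $\ell$ through $v$ is marked and survives, while no marked loop survives in $U\setminus\ell$. For each $\ell$ these two events are independent, and a union bound applies.

We claim that $p/z^\theta$ does not decrease when a word is added. By induction on the size of $U$, we may assume that $p(U\setminus\ell)\le p(U')[z(U\setminus\ell)/z(U')]^\theta$. The ratio in brackets is at least one, so the bound remains true without the exponent. Then (\ref{rec}) gives
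\begin{equation}
p(U)\ge p(U')\left[1-\theta\left(1-\frac{z(U)}{z(U')}\right)\right]\ge p(U')\left[\frac{z(U)}{z(U')}\right]^\theta ,
\end{equation}
by concavity of $y^\theta$. This proves the claim. Since $p=z=1$ for the empty set, (\ref{theta}) follows.

\section{Success probability of the optimal learner}
\label{app:guess}

Here we use the unconditioned case of (\ref{setting}), so that $c=c_0$. If word form $k$ has record $x_k$, the likelihood that each form $k$ has meaning $\sigma(k)$ is $\prod_kX_{k\sigma(k)}/\prod_ib_i$. The posterior distribution is thus uniform over the $N$ lexicons that fit the data. By (\ref{symm}),
\begin{equation}
\label{S}
S=\Big\langle\frac1N\Big\rangle=\frac{\lambda^W\{N>0\}}{W!\prod_ib_i}\;.
\end{equation}
Since $N\le2^K$, the lower bound in (\ref{guess}) follows from (\ref{theta}) with $\theta=1/2$ and from (\ref{spectral}).

The upper bound rests on the following inequality. \emph{If $X$ is any $W\times W$ matrix of zeros and ones with nonzero permanent, then}
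\begin{equation}
\label{key}
\int_{[0,\infty)^{2W}}\Big(\det\big[X_{ki}\,\mathbf{1}\{s_k<T_i\}\big]\Big)^2\,\e^{-\sum_iT_i}\,\dd s\,\dd T\ge1\;.
\end{equation}

To prove it, say that row $k$ \emph{opens} at time $s_k$ and that column $i$ \emph{closes} at time $T_i$. The determinant depends only on the order of these $2W$ events. Call an initial segment of such an order a \emph{history}. A row's entries are settled when it opens: they are those of $X$, except for zeros in the columns that have already closed.

Give a history the weight $\prod1/r$, with one factor for each event, where $r$ is the number of unclosed columns just before that event. The sum $\sum_iT_i$ is the time integral of the number of unclosed columns. Integrating over the gaps between successive events, we see that a complete history ending with a closure has weight equal to the integral of $\e^{-\sum_iT_i}$ over the corresponding region.

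Call a history \emph{viable} if there is a set $J$ of columns, containing all closed columns, such that
\begin{itemize}
\item[(a)] the submatrix $R$ formed by the opened rows and the columns in $J$ is square and nonsingular; and
\item[(b)] the unopened rows can be matched bijectively to the columns outside $J$ along nonzero entries of $X$.
\end{itemize}
The empty history is viable because $X$ has nonzero permanent. We claim that a viable history with $r$ unclosed columns has at least $r$ viable extensions by one event. Fix $J$ and a matching as in (b). We assign an extension to each unclosed column $i$.

If $i\in J$, close column $i$. The same set $J$ and the same matching show that the result is viable.

If $i\notin J$, let $k$ be the row matched to $i$. Let $u$ be column $i$ restricted to the opened rows, and let $v$ be the entries that row $k$ would have in $J$ if it opened next. We have
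\begin{equation}
\det\begin{pmatrix}R&u\\v&1\end{pmatrix}=\big(1-vR^{-1}u\big)\det R\;.
\end{equation}
If this is nonzero, open row $k$ and add $i$ to $J$, which gives a viable history. Otherwise $vR^{-1}u=1$, so there is a column $j\in J$ with $v_j\ne0$ and $(R^{-1}u)_j\ne0$. The first property says that $j$ is unclosed and that $X_{kj}=1$. The second says, by Cramer's rule, that $R$ remains nonsingular when column $j$ is replaced by $u$. We therefore replace $j$ by $i$ in $J$, match row $k$ to $j$, and close column $i$. This too gives a viable history.

The event assigned to column $i$ is either its own closure or the opening of the row matched to it. Different columns thus give different events, and the claim is proved.

In a viable history with all columns closed, (a) forces all rows to be open. Hence every incomplete viable history has $r\ge1$, and its viable extensions together weigh at least as much as it does. The complete viable histories therefore have total weight at least one. For each of them, the determinant in (\ref{key}) is a nonzero integer. This proves (\ref{key}).

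We now insert (\ref{key}) into (\ref{S}). For fixed $T$, we apply (\ref{andreief}) to the functions $\mathbf{1}\{x\in B_i\}\mathbf{1}\{s<T_i\}$ of the pair $(x,s)$, using the product of $\lambda$ and Lebesgue measure. The result is
\begin{equation}
\label{hadamard}
S\le\big\langle\det[\Gamma_{ij}\min(T_i,T_j)]\big\rangle_T\;,
\end{equation}
where the $T_i$ are independent exponential variables of unit mean.

To evaluate this average, regard $\min(T,T')=\int_0^\infty\mathbf{1}\{s<T\}\mathbf{1}\{s<T'\}\,\dd s$ as a kernel on $L^2(\e^{-T}\dd T)$. It has the form ${\cal V}{\cal V}^*$, where ${\cal V}$ has squared Hilbert--Schmidt norm $\langle T\rangle=1$. Its eigenvalues $\beta_1,\beta_2,\ldots$ are therefore nonnegative and sum to one. When the determinant is expanded over permutations, the average over $T$ contributes a factor $\sum_a\beta_a^k$ for each cycle of length $k$. Now color the words independently, using color $a$ with probability $\beta_a$. The same factor is the probability that the $k$ words of a cycle share a color. If $U_a$ is the set of words of color $a$, it follows that
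\begin{equation}
\label{color}
\big\langle\det[\Gamma_{ij}\min(T_i,T_j)]\big\rangle_T=\Big\langle\prod_a\det\Gamma_{U_a}\Big\rangle\;.
\end{equation}

This identity holds for any matrix in place of $\Gamma$, and we first apply it to the $k\times k$ matrix of ones. The determinant on the left is then the product of the successive gaps in the ordered list $0,T_{(1)},\ldots,T_{(k)}$. These gaps are independent, with means $1/k,1/(k-1),\ldots,1$. The right side is the probability that all $k$ colors differ. Hence $1/k!=k!\sum_{a_1<\cdots<a_k}\beta_{a_1}\cdots\beta_{a_k}$, that is,
\begin{equation}
\label{bessel}
\prod_a(1+\beta_ac)=\sum_{k=0}^\infty\frac{c^k}{(k!)^2}\;.
\end{equation}

It remains to decouple the colors, which is a case of negative association \cite{JoagDev83} that can be checked directly. Keep only the first $h$ factors in the product in (\ref{color}), which cannot decrease it. Then, for one word at a time, replace its single color by independent membership of each $U_a$ with probability $\beta_a$. With the other words held fixed, adding this word to $U_a$ multiplies the $a$th factor by some number $1-\eta_a$ in $[0,1]$. The replacement changes the mean multiplier from $1-\sum_{a\le h}\beta_a\eta_a$ to $\prod_{a\le h}(1-\beta_a\eta_a)$, which is no smaller.

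At the end the sets $U_a$ are independent, and expansion in principal minors gives
\begin{equation}
\langle\det\Gamma_{U_a}\rangle=\sum_V\beta_a^{|V|}\det\Lambda_V=\det(\id+\beta_a\Lambda)\;.
\end{equation}
By (\ref{hadamard}) and (\ref{spectral}), $S\le\prod_{a\le h}(1+\beta_ac)\e^{-\beta_ac}$. Letting $h\to\infty$ and using (\ref{bessel}) yields the upper bound in (\ref{guess}).

\section{Learning in the clustered and independent worlds}
\label{app:sharp}

In both worlds all meanings are labeled, $n_i=n$, and $n_{ij}=n/2$ for $i\ne j$. Fix $\kappa>0$, choose $n$ so that $\e^{-n/2}=\kappa/W$, and let $W\to\infty$. Then $H=(1-\kappa^2/W^2)^W\to1$, and both $c$ and $c_0$ tend to $\kappa$.

In the clustered world, the scene containing all meanings has mass $n/2$, as does each scene containing just one. Independently for each word, all incorrect meanings remain candidates with probability $\kappa/W$, and otherwise none does. If $k$ words are of the first kind, then $N=k!$. Since $k$ is asymptotically Poisson with mean $\kappa$,
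\begin{equation}
L\to(1+\kappa)\,\e^{-\kappa}\;,\qquad S\to\e^{-\kappa}\sum_{k=0}^\infty\frac{\kappa^k}{(k!)^2}\;.
\end{equation}

In the independent world, each subset of the meanings has mass $n/2^{W-1}$. Any $d$ specified arcs out of one word all survive with probability $\exp[-n(1-2^{-d})]$. This equals $\kappa/W$ for $d=1$ and is $O(W^{-3/2})$ for $d\ge2$. In a union of distinct loops that are not pairwise disjoint, every word has an outgoing arc and some word has at least two. The mean number of surviving unions of this kind, of any bounded size, is therefore $O(W^{-1/2})$. Disjoint loops survive independently.

It follows that the factorial moments of the number of surviving loops of length at most $r$ converge to those of a Poisson variable with mean $\nu_r=\sum_{k=2}^r\kappa^k/k$. Moreover, these loops are disjoint with probability tending to one, and $k$ disjoint loops give $N\ge2^k$. Hence $\limsup L\le\e^{-\nu_r}$ and $\limsup S\le\e^{-\nu_r/2}$. As $r\to\infty$, $\e^{-\nu_r}$ tends to $(1-\kappa)\e^\kappa$ if $\kappa<1$ and to zero otherwise. Both lower bounds are thus attained in the limit. The function $(1-\kappa)\e^\kappa$ is known as the limiting probability that a digraph with independent arcs of probability $\kappa/W$ is acyclic \cite{Dovgal20}. Equation (\ref{main}) shows that no world with an unbiased speaker does worse.

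\section{Learning from a biased speaker}
\label{app:bias}

Suppose first that words are uttered independently with arbitrary frequencies, and that contexts are drawn uniformly from the other meanings in the lexicon. Given (C1) and (C2), the rows of $A$ are independent and $\Lambda_{ij}=p_i$ for all $j\ne i$. We use only these two properties.

The matrix $\id+\Lambda$ has the same principal minors as the positive semidefinite matrix with entries $(1-p_i)\delta_{ij}+\sqrt{p_ip_j}$. Hence (\ref{spectral}) and Appendix~\ref{app:lower} apply, and only the third inequality in (\ref{main}) needs a new proof. We may assume that every $p_i<1$, by deleting arcs with a small probability and taking a limit. With $o_i=p_i/(1-p_i)$, we have
\begin{equation}
\det(\id+\Lambda)=\Big(1+\sum_io_i\Big)\prod_i(1-p_i)\;.
\end{equation}

Define ${\cal E}_V$ as in Appendix~\ref{app:upper}, with $U=\{1\}$. By induction on $W$, the probability that no loop survives is at most
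\begin{equation}
\sum_V\Pr({\cal E}_V)\Big(1+\sum_{j\notin V}o_j\Big)\prod_{j\notin V}(1-p_j)\;.
\end{equation}
The product is the probability that no word outside $V$ has an arc to word $1$, an event independent of ${\cal E}_V$. On ${\cal E}_V$, no word inside $V$ has such an arc either, and $A_{1j}=0$ for all $j\notin V$. The sum is therefore at most
\begin{equation}
\Big\langle\Big[1+\sum_{j\ne1}o_j(1-A_{1j})\Big]\prod_{j\ne1}(1-A_{j1})\Big\rangle
=\Big[1+(1-p_1)\sum_{j\ne1}o_j\Big]\prod_{j\ne1}(1-p_j)=\det(\id+\Lambda)\;,
\end{equation}
as required.

We now construct the worlds in which (\ref{pair}) fails. Fix a sufficiently small $\delta>0$, let $\tau\to\infty$, and put
\begin{equation}
u=(1,0,-1)\;,\qquad v=(1,-1,0)\;,\qquad y=\big({-1},-\tfrac14,-\tfrac14\big)\;.
\end{equation}
All meanings are labeled, and the words form three families. Family $\alpha$ has $\lfloor\exp[\tau(1+\delta u_\alpha+\delta v_\alpha+\delta^2y_\alpha)]\rfloor$ members. Each of its meanings is absent from a scene independently with probability $(1+\delta v_\alpha)/2$. Each of its words is uttered a Poisson number of times with mean $2\tau(1+\delta u_\alpha)$, in independent scenes conditioned to contain its meaning. The rates at which different meanings are named while present thus agree to within a factor $1+O(\delta)$. The mean number of unheard words is $\e^{-\tau+O(\delta\tau)}$, so $H\to1$.

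An arc from family $\alpha$ to family $\alpha'$ survives with probability $\exp[-\tau(1+\delta u_\alpha)(1+\delta v_{\alpha'})]$. Up to a constant factor, the mean number of surviving loops that visit families $\alpha_1,\ldots,\alpha_r$ in cyclic order is then
\begin{equation}
\exp\Big[\tau\delta^2\sum_{k=1}^r\big(y_{\alpha_k}-u_{\alpha_k}v_{\alpha_{k+1}}\big)\Big]\;.
\end{equation}
For the pairs $(1,1)$, $(2,2)$, $(3,3)$, $(1,2)$, $(1,3)$ and $(2,3)$, the sum equals $-4$, $-\frac12$, $-\frac12$, $-\frac14$, $-\frac14$ and $-\frac32$ respectively. Conditioning on (C1) only lowers the arc probabilities, so $c\to0$ and (\ref{pair}) tends to one.

For the order $(1,2,3)$, however, the sum equals $+\frac12$. The number $Z$ of surviving loops of this type therefore has a diverging mean. Two specified arcs out of one word both survive with probability $\e^{-3\tau/2+O(\delta\tau)}$. By the counting used in Appendix~\ref{app:sharp}, the mean number of pairs of distinct overlapping loops of this type is at most $\e^{-\tau/2+O(\delta\tau)}\to0$. The variance of $Z$ is thus at most $\langle Z\rangle+o(1)$, and Chebyshev's inequality gives $L\le\Pr(Z=0)\to0$.

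\end{document}
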